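# SIMULTANEOUS MONOTONE APPROXIMATION AS $p\to1$: ARBITRARY FAMILIES AND A SHARP RATE

Claude

*Autonomous unpublished manuscript*

Let $h_p$ be the nondecreasing function on $[0,1]^n$ which minimises $\sup_{f\in\mathcal F}\|f-h\|_p$. We show that, as $p\downarrow1$, $h_p$ converges in $L_1$ whenever $\mathcal F$ is bounded in $L_\infty$, and in $L_\infty$ whenever $\mathcal F$ is an $L_\infty$-compact set of uniform limits of rectangular step functions. The limit solves a minimax entropy problem. The proof rests on an extension of a theorem of Landers and Rogge to relative Chebyshev centres. When $n=1$ and $\mathcal F$ consists of two Hölder functions of order $\alpha$, the uniform error is $O\big([(p-1)\ln\frac1{p-1}]^{\alpha^2/(1+\alpha)}\big)$, and this order is attained for every $\alpha\in(0,1]$.

## 1. INTRODUCTION

A family of functions may have many best simultaneous $L_1$-approximations from a convex set, but for $p>1$ it has at most one best simultaneous $L_p$-approximation. One may therefore try to single out an $L_1$-approximation by letting $p$ decrease to one.

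For a single function this procedure is well understood. Landers and Rogge [8] proved convergence in $L_1$ for a closed convex approximating set, under an integrability hypothesis, and identified the limit by an entropy condition. Monotone approximation was treated by Darst and Huotari [2, 3] and by Huotari and Legg [6]. The discrete linear problem and its rate of convergence were treated by Fischer [5] and by Egger and Taylor [4].

The closest earlier work on simultaneous approximation is that of Huotari and Sahab [7]; see also Sahab [9]. The main result of [7], Theorem 13, states that the best simultaneous nondecreasing approximations to two functions on $[0,1]$, each having only discontinuities of the first kind, converge uniformly as $p\downarrow1$. We improve it in three ways.

* The pair is replaced by any compact family, and the interval by a cube. For convergence in mean, any family bounded in $L_\infty$ will do (Theorem 3).
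* The limit is characterised, in a setting which contains both the theorem of [8] and the discrete theorem of [7] (Theorem 2).
* For two continuous functions on $[0,1]$ we bound the uniform error explicitly (Theorem 4). The bound has the exact order in every Hölder class (Example 6).

We know of no earlier rate for the simultaneous problem. The proof in [7] uses the assertion that best simultaneous approximation preserves order, and Example 8 shows that this assertion is false. Our arguments do not use it, so they also repair the proof of the original theorem.

We now fix the notation. Let $(\Omega,\Sigma,\mu)$ be a probability space and let $L_{1+}=\bigcup_{s>1}L_s$. Throughout, $\mathcal F$ is a nonempty bounded subset of $L_q$ for some $q>1$, and $\mathcal K$ is a nonempty closed convex subset of $L_1$. Put
$$d_p(h)=\sup_{f\in\mathcal F}\|f-h\|_p,\qquad r_p=\inf_{h\in\mathcal K}d_p(h),$$
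and let $\mu_p(\mathcal F;\mathcal K)$ be the set on which the infimum is attained. We write $\varepsilon=p-1$, and $\vee,\wedge$ for maximum and minimum.

A *weight* is a positive linear functional $\lambda$ on $\ell_\infty(\mathcal F)$ with $\lambda(1)=1$. The weights form a weak\* compact set, and for finite $\mathcal F$ they are the probability vectors. Let
$$\Phi_p(h,\lambda)=\lambda\big(f\mapsto\|f-h\|_p^p\big).$$
Our first lemma is a quantitative form of the usual minimax characterisation of best simultaneous approximations.

**LEMMA 1.** *Suppose that $1<p\le q\wedge2$ and $\mathcal K\cap L_p\ne\emptyset$. Then $\mu_p(\mathcal F;\mathcal K)$ has exactly one element $h_p$, and there is a weight $\lambda_p$ such that $\Phi_p(h_p,\lambda_p)=r_p^p$ and*
$$\Phi_p(h,\lambda_p)\ge r_p^p+\frac{\varepsilon\,\|h-h_p\|_1^2}{4(1+d_1(h)+r_p)},\qquad h\in\mathcal K\cap L_p.\tag{1.1}$$

PROOF: A minimiser $h_p$ exists because $L_p$ is reflexive and $d_p$ is convex, continuous and coercive.

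Consider the functions in $\ell_\infty(\mathcal F)$ which majorise $f\mapsto\|f-h\|_p^p$ for some $h\in\mathcal K\cap L_p$. They form a convex set which misses the open convex set $\{a:\sup a<r_p^p\}$. A functional separating these sets is positive, so it can be normalised to a weight $\lambda_p$. Then $\Phi_p(\cdot,\lambda_p)\ge r_p^p$ on $\mathcal K\cap L_p$, with equality at $h_p$.

Between real numbers $a$ and $b$, the second derivative of $|t|^p$ is at least $\varepsilon/(1+|a|+|b|)$. Hence
$$|a|^p+|b|^p-2\Big|\frac{a+b}2\Big|^p\ge\frac{\varepsilon(a-b)^2}{4(1+|a|+|b|)}.$$
Take $a=f-h$ and $b=f-h_p$, integrate, use the Cauchy–Schwarz inequality on the right, and apply $\lambda_p$. Since $\Phi_p((h+h_p)/2,\lambda_p)\ge r_p^p$, we obtain (1.1). Uniqueness follows from (1.1). ∎

## 2. SIMULTANEOUS APPROXIMATION FROM A CONVEX SET

Let $\gamma(t)=t\ln t$, with $\gamma(0)=0$. For $h\in L_{1+}$ define
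$$E(h,\lambda)=\lambda\Big(f\mapsto\int\gamma(|f-h|)\,d\mu\Big),\qquad\Gamma(h)=\sup_{\lambda\in\Lambda}E(h,\lambda),$$
where $\Lambda$ is the set of weights $\lambda$ satisfying $\Phi_1(k,\lambda)\ge r_1$ for every $k\in\mathcal K\cap L_{1+}$.

If $\mathcal F=\{f\}$, then $\Gamma(h)=\int|f-h|\ln|f-h|\,d\mu$, and the next theorem is that of [8]. Comparing the saddle points of a perturbed and an unperturbed problem is a familiar device in convex programming, where it yields Gol'shtein's formula for the derivative of the optimal value [1]. Here we must also obtain norm convergence, with no norm compactness of $\mathcal F$ or $\mathcal K$.

**THEOREM 2.** *Suppose that $S=\mu_1(\mathcal F;\mathcal K)$ is nonempty and contained in $L_{1+}$. Then $\Lambda\neq\emptyset$, $\Gamma$ has a unique minimiser $h_1$ on $S$, and $\|h_p-h_1\|_1\to0$ as $p\downarrow1$.*

PROOF: For $t>0$ and $\varepsilon>0$, Taylor's theorem gives
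$$0\le t^{1+\varepsilon}-t-\varepsilon\gamma(t)\le\tfrac12\varepsilon^2\,t(\ln t)^2(1\vee t^\varepsilon).$$
Thus $\Phi_p\ge\Phi_1+\varepsilon E$ on $L_p$. Moreover, for each fixed $h\in L_{1+}$,
$$\Phi_p(h,\lambda)=\Phi_1(h,\lambda)+\varepsilon E(h,\lambda)+O(\varepsilon^2)\tag{2.1}$$
uniformly in $\lambda$. In particular $r_1\le r_p\le d_p(h)\to r_1$ for $h\in S$.

For $k\in\mathcal K\cap L_{1+}$ and $p$ near $1$, we have $\Phi_p(k,\lambda_p)\ge r_p^p$. By (2.1), every weak\* cluster point of $\lambda_p$ as $p\downarrow1$ belongs to $\Lambda$. So $\Lambda\ne\emptyset$.

Fix $h\in S$ and $\lambda\in\Lambda$, and put $c=1/(8+8r_1)$. We have $\Phi_p(h_p,\lambda)\le r_p^p$ and $\Phi_1(h,\lambda_p)\le r_1$. So, for $p$ near $1$, (1.1) and (2.1) give
$$c\|h-h_p\|_1^2+\frac{\Phi_1(h_p,\lambda)-r_1}{\varepsilon}+E(h_p,\lambda)\le E(h,\lambda_p)+O(\varepsilon).\tag{2.2}$$

The first two terms are nonnegative, so $E(h_p,\lambda)\le C$ for $p$ near $1$. Choose $f^{(p)}\in\mathcal F$ with $\int\gamma(|f^{(p)}-h_p|)\,d\mu\le C+1$. By de la Vallée Poussin's criterion the functions $f^{(p)}-h_p$ are uniformly integrable. Since $\mathcal F$ is uniformly integrable, so are the $h_p$.

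By the Dunford–Pettis theorem, any sequence of exponents decreasing to $1$ now has a subnet along which $h_p\to h^*$ weakly in $L_1$ and $\lambda_p\to\lambda^*\in\Lambda$ weak\*. The set $\mathcal K$ is weakly closed and $d_1$ is weakly lower semicontinuous, so $h^*\in S$. The limits below are taken along this subnet.

We claim that
$$\liminf\Big\{\frac{\Phi_1(h_p,\lambda)-r_1}{\varepsilon}+E(h_p,\lambda)\Big\}\ge E(h^*,\lambda).\tag{2.3}$$
For $N\ge1$ let $\gamma_N(t)=\int_0^t\big((1+\ln s)\wedge N\big)\vee(-N)\,ds$, and define $E_N$ like $E$, with $\gamma_N$ in place of $\gamma$. Then
$$\gamma(t)-\gamma(t)\chi_{\{t>e^{N-1}\}}\le\gamma_N(t)\le\gamma(t)+e^{-N}.$$
The function $t\mapsto\gamma_N(|t|)+N|t|$ is convex and Lipschitz. Hence $E_N(\cdot,\lambda)+N\Phi_1(\cdot,\lambda)$ is convex and norm continuous on $L_1$, and so is weakly lower semicontinuous.

Once $\varepsilon\le1/N$, the expression in braces is at least
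$$N(\Phi_1(h_p,\lambda)-r_1)+E_N(h_p,\lambda)-e^{-N}.$$
Its lower limit is therefore at least $E_N(h^*,\lambda)-e^{-N}$. Since $\mathcal F-h^*$ is bounded in some $L_s$ with $s>1$, we have $E_N(h^*,\lambda)\to E(h^*,\lambda)$ as $N\to\infty$. This proves (2.3).

From (2.2) and (2.3),
$$c\limsup\|h-h_p\|_1^2+E(h^*,\lambda)\le E(h,\lambda^*),\qquad h\in S,\ \lambda\in\Lambda.$$
The choice $(h,\lambda)=(h^*,\lambda^*)$ shows that $h_p\to h^*$ in norm. Taking the supremum over $\lambda$ then gives
$$\Gamma(h^*)+c\|h-h^*\|_1^2\le\Gamma(h),\qquad h\in S.$$
So $h^*$ is the unique minimiser of $\Gamma$ on $S$. It does not depend on the sequence or the subnet, and the theorem follows. ∎

The hypothesis on $S$ holds whenever $\mathcal K$ lies in a finite-dimensional subspace of $L_{1+}$. In particular, the discrete result [7, Theorem 9] extends from pairs to all bounded families.

## 3. SIMULTANEOUS MONOTONE APPROXIMATION ON THE CUBE

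From now on $\Omega=[0,1]^n$, with Lebesgue measure, and $\mathcal K=\mathcal M$. Here $\mathcal M$ is the closed convex cone of elements of $L_1$ having a representative which is nondecreasing in each variable on $(0,1)^n$. We always use such representatives.

A *step function* is a function constant on each open cell of some finite rectangular grid. Let $Q$ be the closure of the step functions in $L_\infty$. It contains all continuous functions and, for $n=1$, all functions having only discontinuities of the first kind.

**THEOREM 3.** *Let $\mathcal F$ be bounded in $L_\infty$.*

(a) *As $p\downarrow1$, $h_p$ converges to the function $h_1$ of Theorem 2 in every $L_s$, $s<\infty$, and at every interior point of continuity of $h_1$.*

(b) *If $\mathcal F$ is a relatively compact subset of $Q$, then $\|h_p-h_1\|_\infty\to0$.*

Part (b) covers every finite subset of $Q$ and every bounded equicontinuous family. The reduction to step functions and the lattice inequality in its proof are taken from [7]. The difference is that we compare approximations only while the weight is held fixed.

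PROOF: Suppose that $\|f\|_\infty\le B$ on $\mathcal F$. If $h\in\mathcal M$ and $h^B=(h\wedge B)\vee(-B)$, then $h^B\in\mathcal M$ and $|f-h|=|f-h^B|+|h-h^B|$. So each $h_p$, and each element of $S$, is bounded by $B$. Also $S\neq\emptyset$, because $\{h\in\mathcal M:|h|\le B\}$ is weakly compact. Theorem 2 now gives convergence in $L_1$, and hence in $L_s$.

At an interior point $x$, the value $h_p(x)$ lies between the averages of $h_p$ over $x-[0,t]^n$ and $x+[0,t]^n$. Letting $p\downarrow1$ and then $t\downarrow0$ completes the proof of (a).

For (b), let $\kappa>0$. There are finitely many step functions such that each $f\in\mathcal F$ is within $\kappa$ of one of them, say $\tilde f$. Take a grid common to all of them, and let $V$ be the finite-dimensional space of step functions on that grid.

Fix $p\in(1,2]$, and let $v$ be the unique minimiser on $\mathcal M\cap L_p$ of the strictly convex functional
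$$\Psi(h)=\lambda_p\big(f\mapsto\|\tilde f-h\|_p^p\big).$$
Averaging over the cells maps $\mathcal M$ into itself and, by Jensen's inequality, does not increase $\Psi$. Thus $v\in V$.

If $a\le b$, convexity gives
$$|a-x\wedge y|^p+|b-x\vee y|^p\le|a-x|^p+|b-y|^p.$$
Take $a=f$, $b=\tilde f+\kappa$, $x=h_p$ and $y=v+\kappa$. Integrating and applying $\lambda_p$, we get
$$\Phi_p(h_p\wedge(v+\kappa),\lambda_p)+\Psi((h_p-\kappa)\vee v)\le\Phi_p(h_p,\lambda_p)+\Psi(v).$$
By Lemma 1, the first term on the left is at least the first term on the right. Hence $(h_p-\kappa)\vee v$ minimises $\Psi$ and so equals $v$. That is, $h_p\le v+\kappa$. Symmetrically, $h_p\ge v-\kappa$.

The bounded set $\{h_p:1<p\le2\}$ therefore lies within $\kappa$ of $V$. As $\kappa$ is arbitrary, this set is relatively compact in $L_\infty$. By (a), its only cluster point as $p\downarrow1$ is $h_1$. ∎

## 4. THE RATE OF CONVERGENCE FOR TWO CONTINUOUS FUNCTIONS

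In this section $n=1$ and $\mathcal F=\{f,g\}$, where $f$ and $g$ are continuous. After scaling we may suppose that $|f|,|g|\le1/2$. Let $\omega(t)$ be the largest of $t$ and the two moduli of continuity at $t$. Then $\omega$ is nondecreasing and subadditive. Put
$$\eta=\varepsilon\ln(1/\varepsilon),\qquad0<\varepsilon=p-1\le1/e,$$
so that $\varepsilon\le\eta\le1/e$.

**THEOREM 4.** *Under these assumptions, for every $\tau\in(0,1]$,*
$$\|h_p-h_1\|_\infty\le8\,\omega(\tau)+103\,\frac{\omega(\eta)}{\tau}.$$

PROOF: We identify a weight with the mass $\lambda\in[0,1]$ that it gives to $f$. Let $u_{p,\lambda}$ be the unique minimiser of $\Phi_p(\cdot,\lambda)$ on $\mathcal M\cap L_p$. It is bounded by $1/2$, and $h_p=u_{p,\lambda_p}$. Put
$$D_p(h)=\|f-h\|_p^p-\|g-h\|_p^p.$$
Since $\Phi_p(h_p,\lambda_p)=d_p(h_p)^p$,
$$\lambda_p<1\ \Rightarrow\ D_p(h_p)\le0,\qquad\lambda_p>0\ \Rightarrow\ D_p(h_p)\ge0.\tag{4.1}$$

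We divide the argument into three lemmas. The first records optimality conditions of a standard kind (compare [10]). The second controls a change of exponent, and the third a change of weight.

Given $p$ and $\lambda$, write $u=u_{p,\lambda}$ and $\psi(t)=|t|^\varepsilon\operatorname{sgn}t$, and let
$$W(x,t)=\lambda\psi(t-f(x))+(1-\lambda)\psi(t-g(x)),\qquad Z(x)=\int_x^1W(y,u(y))\,dy.$$
The function $W(x,\cdot)$ is strictly increasing and vanishes at $T(x)$, where
$$T=\theta f+(1-\theta)g,\qquad\theta=\frac{\lambda^{1/\varepsilon}}{\lambda^{1/\varepsilon}+(1-\lambda)^{1/\varepsilon}}.$$
A *growth point* of $u$ is a point of $(0,1)$ in the support of the measure $du$.

**LEMMA (i).** *We have $Z\ge0$ and $Z(0)=Z(1)=0$. At each growth point, $Z=0$ and $u=T$. The function $u$ is continuous, with modulus at most $\omega$. If $a\le b$ and $\pi(t)=(t\vee a)\wedge b$, then $\pi\circ u$ minimises $\Phi_p(\cdot,\lambda)$ among the members of $\mathcal M$ with values in $[a,b]$.*

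PROOF: Differentiating $\Phi_p(\cdot,\lambda)$ at $u$ in the admissible directions $\pm1$ and $\chi_{[x,1]}$ gives $Z(0)=0$ and $Z\ge0$. By Fubini's theorem, for bounded $w\in\mathcal M$,
$$\int_0^1W(y,u(y))w(y)\,dy=\int_{(0,1)}Z\,dw.$$
The directions $\pm u$ give $\int Z\,du=0$. So $Z$ vanishes at each growth point $x$.

As $x$ minimises $Z$, the one-sided derivatives of $Z$ at $x$ yield
$$W(x,u(x+))\le0\le W(x,u(x-)).$$
Hence $u(x-)=u(x+)=T(x)$, and $u$ is continuous. If $u(x)<u(y)$ with $0<x<y<1$, let $x'$ and $y'$ be the first and last growth points in $[x,y]$. Then
$$u(y)-u(x)=T(y')-T(x')\le\omega(y-x).$$
We extend $u$ continuously to $[0,1]$.

Finally, let $v=\pi\circ u$, and let $w\in\mathcal M$ take values in $[a,b]$. Pointwise, $(W(\cdot,v)-W(\cdot,u))(w-v)\ge0$. Also $\int Z\,dv=0$. By convexity,
$$\frac{\Phi_p(w,\lambda)-\Phi_p(v,\lambda)}p\ge\int W(\cdot,v)(w-v)\ge\int W(\cdot,u)(w-v)=\int Z\,dw\ge0.\qquad∎$$

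**LEMMA (ii).** *Let $\lambda\in[0,1]$ and $1<p'\le p$. There is a $\nu\in[0,1]$, equal to $\lambda$ if $\lambda\in\{0,1\}$, such that $\|u_{p,\lambda}-u_{p',\nu}\|_\infty\le11\,\omega(\eta)$.*

PROOF: If $|2\lambda-1|>\eta$, take $\nu=\lambda$. Otherwise define $\nu$ by
$$\frac\nu{1-\nu}=\Big(\frac\lambda{1-\lambda}\Big)^{(p'-1)/\varepsilon}.$$
In this second case $\nu$ lies between $1/2$ and $\lambda$, and the two problems have the same $\theta\in(0,1)$.

Label the two problems $1$ and $2$, in either order, with exponents $1+\varepsilon_i$, weights $\nu_i$ and associated functions $u_i,W_i,Z_i$. Suppose that $u_1(x_0)<t<t'<u_2(x_0)$. It is enough to prove that $t'-t\le11\omega(\eta)$, and we may assume that $t'-t>2\varepsilon$.

The set $I=\{u_1\le t\}\cap\{u_2\ge t'\}$ is a nondegenerate interval $[a,b]$. Either $b=1$ or $b$ is a growth point of $u_1$, so $Z_1(b)=0$. Likewise $Z_2(a)=0$. Let $P$ be normalised Lebesgue measure on $I$, and let $\langle\cdot\rangle$ denote the mean with respect to $P$. Since $Z_i\ge0$ and $W_i$ increases in its second argument,
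$$\langle W_1(\cdot,t)\rangle\ge0\ge\langle W_2(\cdot,t')\rangle.\tag{4.2}$$

Put $N_\lambda(s)=\lambda P(f\le s)+(1-\lambda)P(g\le s)$ and $J=[t+\varepsilon,t'-\varepsilon]$. For $\varepsilon\le z\le1$ we have $1\ge z^{\varepsilon_i}\ge\varepsilon^\varepsilon\ge1-\eta$. So (4.2) implies
$$N_{\nu_1}(t+\varepsilon)\ge\frac{1-\eta}2,\qquad N_{\nu_2}(t'-\varepsilon)\le\frac{1+\eta}2.\tag{4.3}$$
Also, $f$ crosses the interior of $J\cap f(I)$, if this is nonempty, on some subinterval of $I$. As $|I|\le1$, it follows that
$$|J\cap f(I)|\le\omega\big(P(f\in\operatorname{int}J)\big).\tag{4.4}$$
The same holds for $g$.

Suppose first that $|2\lambda-1|>\eta$. By symmetry let $\lambda>(1+\eta)/2$. Then (4.3) gives $P(f\le t+\varepsilon)>0$ and $P(f>t'-\varepsilon)>0$, so $J\subset f(I)$. It also gives $P(f\in\operatorname{int}J)\le2\eta$. Hence $|J|\le2\omega(\eta)$.

Now suppose that $|2\lambda-1|\le\eta$. By (4.3), $|N_{1/2}-1/2|\le\eta<1/2$ on $J$. So $J$ lies in the convex hull of $f(I)\cup g(I)$. By (4.4), each of the intervals $f(I)$ and $g(I)$ meets $J$ in length at most $4\omega(\eta)$.

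Assume that $|J|>8\omega(\eta)+\eta$. Then $J$ contains an interval $[s,s+\eta]$ lying strictly between $f(I)$ and $g(I)$, say with $g<s<s+\eta<f$ on $I$. Write $[X]_\beta=\langle X^\beta\rangle^{1/\beta}$. From (4.2),
$$(1-\theta)[s-g]_{\varepsilon_1}\ge\theta[f-s]_{\varepsilon_1},\qquad(1-\theta)[s+\eta-g]_{\varepsilon_2}\le\theta[f-s-\eta]_{\varepsilon_2}.$$
These two inequalities contradict the following fact, applied to $X=s-g$ and to $X=f-s-\eta$:
$$[X+\eta]_\beta>[X]_{\beta'}\quad\text{whenever }0\le X\le1-\eta\text{ and }0<\beta,\beta'\le\varepsilon.\tag{4.5}$$

To prove (4.5), let $z=-\ln(X+\eta)$ and $m=\langle z\rangle$. Since $0\le\varepsilon z\le\eta$, we have $e^{-\varepsilon z}\le1-\varepsilon(1-\eta/2)z$. Therefore
$$[X+\eta]_\varepsilon\le e^{-(1-\eta/2)m}\le e^{-m}+\tfrac12\eta me^{-m/2}<e^{-m}+\eta.$$
Jensen's inequality and the reverse Minkowski inequality now give
$$[X+\eta]_\beta\ge e^{-m}>[X+\eta]_\varepsilon-\eta\ge[X]_\varepsilon\ge[X]_{\beta'}.$$

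Thus in both cases $t'-t\le2\varepsilon+8\omega(\eta)+\eta\le11\omega(\eta)$. ∎

**LEMMA (iii).** *Let $p_k\downarrow1$ and $0\le\nu_k\le\nu_k'\le1$. Suppose that $u_{p_k,\nu_k}\to u$ and $u_{p_k,\nu_k'}\to u'$ uniformly. Then $\Delta=D_1(u)-D_1(u')$ is nonnegative, and for $0<\tau\le1$,*
$$\|u-u'\|_\infty\le8\omega(\tau)+4\Delta/\tau.$$

PROOF: Let $\pi$ be any truncation as in Lemma (i). If $\nu_k<\nu_k'$, adding the two minimality inequalities for the truncated functions gives
$$D_{p_k}(\pi\circ u_{p_k,\nu_k})\ge D_{p_k}(\pi\circ u_{p_k,\nu'_k}).$$
This is trivial if $\nu_k=\nu'_k$. In the limit,
$$D_1(\pi\circ u)\ge D_1(\pi\circ u').\tag{4.6}$$
In particular $\Delta\ge0$.

Put $B=2\omega(\tau)+\Delta/\tau$. Averaging over an interval of length $\tau$ containing a maximum point shows that
$$\varphi\ge0,\quad\varphi\text{ has modulus at most }2\omega,\quad\int\varphi\le\Delta\quad\Longrightarrow\quad\|\varphi\|_\infty\le B.\tag{4.7}$$

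Passing to a subsequence, let $\nu_k\to\nu$ and $\nu_k'\to\nu'$. Then $u$ minimises $\Phi_1(\cdot,\nu)$, and $u'$ minimises $\Phi_1(\cdot,\nu')$, among the bounded members of $\mathcal M$. Interchanging $f$ with $g$ and $u$ with $u'$ replaces $(\nu,\nu')$ by $(1-\nu',1-\nu)$ and preserves $\Delta$. So we may assume that $\nu+\nu'\ge1$, and hence that $\nu'\ge1/2$. The minimality of $u$ and $u'$ gives
$$0\le A:=\Phi_1(u,\nu')-\Phi_1(u',\nu')\le(\nu'-\nu)\Delta\le(2\nu'-1)\Delta.\tag{4.8}$$

Let $m=(u+u')/2$, $\rho=|u-u'|/2$ and
$$j_f=(\rho-|f-m|)^+=\big((f-u\wedge u')\wedge(u\vee u'-f)\big)^+.$$
Define $j_g$ similarly. These two functions have modulus at most $2\omega$. We have $|f-m|=\frac12(|f-u|+|f-u'|)-j_f$, and likewise for $g$. Since $\Phi_1(m,\nu')\ge\Phi_1(u',\nu')$, it follows that
$$\nu'\int j_f+(1-\nu')\int j_g\le A/2.\tag{4.9}$$

*Case 1: $\nu'>1/2$.* Here $\int j_f\le\Delta$, so $s:=\|j_f\|_\infty\le B$ by (4.7). If $\|\rho\|_\infty\le s$, we are finished. Otherwise let $U$ be a component of $\{\rho>s\}$ containing a maximum point of $\rho$.

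On $U$ we have $f\ne m$, since $f=m$ would give $j_f=\rho>s$. So $f-m$ has a constant sign $\sigma$ on $U$. One of $u,u'$, call it $v$, equals $m-\sigma\rho$ throughout $U$. Put $\varphi=(\rho-s)\chi_U$.

The function $w=v+\sigma\varphi$ is continuous, equals $m-\sigma s$ on $U$, and equals $v$ elsewhere. So $w\in\mathcal M$. Moreover $|f-w|=|f-v|-\varphi$ and $|g-w|\le|g-v|+\varphi$. Hence
$$\Phi_1(u',\nu')\le\Phi_1(w,\nu')\le\Phi_1(u',\nu')+A-(2\nu'-1)\int\varphi.$$
By (4.8), $\int\varphi\le\Delta$. By (4.7), $\|\rho\|_\infty-s=\|\varphi\|_\infty\le B$. Thus $\|u-u'\|_\infty\le4B$.

*Case 2: $\nu=\nu'=1/2$.* Now $A=0$, so $j_f=j_g=0$ by (4.9). Let $U$ be a component of $\{u\ne u'\}$. Throughout $U$, each of $f$ and $g$ stays on one side of the band between $u$ and $u'$.

They must lie on opposite sides. Otherwise, replacing the farther of $u,u'$ by the nearer on $U$ would preserve monotonicity and strictly decrease $\Phi_1(\cdot,1/2)$. The contribution of $U$ to the integral defining $\Delta$ is therefore $\pm2\int_U|u-u'|$.

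Apply (4.6) with $a=\inf_U(u\wedge u')$ and $b=\sup_U(u\vee u')$. The truncation leaves $u$ and $u'$ unchanged on $U$ and makes them equal off $U$. So the sign is $+$. Summing over the components gives $\Delta=2\|u-u'\|_1$, and (4.7) gives $\|u-u'\|_\infty\le B$. ∎

We can now finish the proof of Theorem 4. Fix $p$, and let $p_k\downarrow1$ with $p_k\le p$. Lemma (ii), with $\lambda=\lambda_p$, provides weights $\nu_k$ such that $\|h_p-u_{p_k,\nu_k}\|_\infty\le11\omega(\eta)$. By Lemma (i) and the Arzelà–Ascoli theorem, we may assume that $u_{p_k,\nu_k}\to u$ uniformly. Then
$$\|h_p-u\|_\infty\le11\omega(\eta).$$
By Theorem 3, $u_{p_k,\lambda_{p_k}}=h_{p_k}\to h_1$ uniformly.

If $\nu_k=\lambda_{p_k}$ infinitely often, then $u=h_1$ and we are finished. Otherwise, passing to a subsequence and interchanging $f$ and $g$ if necessary, we have $\nu_k<\lambda_{p_k}$ for all $k$. This forces $\lambda_p<1$ and $\lambda_{p_k}>0$. By (4.1), $D_p(h_p)\le0$ and $D_1(h_1)\ge0$.

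Since $0\le t-t^p\le\varepsilon$ on $[0,1]$, we have $D_1(h_p)\le\varepsilon$. Therefore
$$D_1(u)-D_1(h_1)\le\varepsilon+2\|u-h_p\|_\infty\le23\omega(\eta).$$
Lemma (iii) gives $\|u-h_1\|_\infty\le8\omega(\tau)+92\omega(\eta)/\tau$, and the theorem follows from the triangle inequality. ∎

Taking $\tau=\eta^{\alpha/(1+\alpha)}$, we obtain the following.

**COROLLARY 5.** *Let $0<\alpha\le1$. Suppose that $f$ and $g$ are bounded by $1/2$ on $[0,1]$ and satisfy a Hölder condition of order $\alpha$ with constant $1$. Then, for $1<p\le1+1/e$,*
$$\|h_p-h_1\|_\infty\le111\Big((p-1)\ln\frac1{p-1}\Big)^{\alpha^2/(1+\alpha)}.$$

If $f=g$, then $u_{p,\lambda}$ does not depend on $\lambda$, and Lemma (ii) gives the better bound $11\eta^\alpha$. The first example below shows that the loss caused by a second function is real.

## 5. EXAMPLES

Throughout this section $n=1$. We first show that neither the exponent nor the logarithm in Corollary 5 can be improved, even for one fixed pair.

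**EXAMPLE 6.** Let $f(x)=\frac12(x(1-x))^\alpha$, $b=\int_0^1f$ and $g\equiv-b$. We claim that, for all $p$ sufficiently close to $1$,
$$\|h_p-h_1\|_\infty\ge c\,\eta^{\alpha^2/(1+\alpha)}.$$
Here $c$ and $C$ denote positive constants depending only on $\alpha$, which may change from line to line.

We have $\|f-h\|_1+\|g-h\|_1\ge2b$, with equality only if $g\le h\le f$. Also $d_1(0)=b$. So every $h\in S$ satisfies $h\le f$ and $\int h=0$. As $h$ is nondecreasing and $f(1)=0$, it follows that $h=0$. Thus $h_1=0$.

Put $\delta=\|h_p\|_\infty$ and $m=h_p(1)$, and use the notation of Lemma (i) with $\lambda=\lambda_p$. Since $Z'(0)\ge0$, we have $h_p(0)\le T(0)=-(1-\theta)b$. Hence $1-\theta\le\delta/b\le1/2$ for small $\varepsilon$. By Corollary 5, $2\delta/b\le\varepsilon^c$ for small $\varepsilon$, so
$$\frac{1-\lambda}\lambda=\Big(\frac{1-\theta}\theta\Big)^\varepsilon\le\Big(\frac{2\delta}b\Big)^\varepsilon\le1-c\eta.$$
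The equation $Z(0)=0$ now gives $\int\psi(f-h_p)\le1-c\eta$.

On the set $\{f\ge2m^+\}$ we have $\psi(f-h_p)\ge(f/2)^\varepsilon\ge1-\varepsilon\ln(2/f)$. The complement has measure at most $C(m^+)^{1/\alpha}$, and $\psi(f-h_p)\ge-1$ there. Hence
$$\int\psi(f-h_p)\ge1-C(m^+)^{1/\alpha}-C\varepsilon.$$
Since $\varepsilon=o(\eta)$, we conclude that $m\ge c\eta^\alpha$.

There is no growth point $x>1/2$. At such a point, $h_p(y)\le T(x)<T(y)$ for $1/2<y<x$, and this would give $Z(1/2)<Z(x)=0$. At a growth point $x\le1/2$ we have $\theta f(x)=h_p(x)+(1-\theta)b\le2\delta$, so $x\le C\delta^{1/\alpha}$. Therefore $h_p=m$ on $[C\delta^{1/\alpha},1]$.

Finally, $b+\int h_p\le\|g-h_p\|_1\le d_p(0)\le b+C\varepsilon$. So
$$C\varepsilon\ge\int h_p\ge m/2-C\delta^{1+1/\alpha}.$$
As $\varepsilon=o(\eta^\alpha)$, this gives $\delta^{1+1/\alpha}\ge c\eta^\alpha$, which is the claim.

In particular, for the polynomials $x(1-x)/2$ and $-1/12$, the error has exact order $\sqrt{(p-1)\ln(1/(p-1))}$.

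For a single function, boundedness and approximate continuity suffice for uniform convergence [2]. They do not suffice for a pair, so they cannot replace membership of $Q$ in Theorem 3(b).

**EXAMPLE 7.** Let $g=0$. Let $f=1$, except for disjoint triangular dips down to $0$ at points $x_k\uparrow1/2$. Make the dips lie in $(0,1/2)$ and be so narrow that their union has density zero at $1/2$. Then $f$ is bounded and approximately continuous.

Put $b=\int f$. We have $\|f-h\|_1+\|h\|_1\ge b$, with equality only if $0\le h\le f$, and $d_1(b\chi_{(1/2,1]})=b/2$. So each member of $S$ vanishes on $(0,1/2)$ and has integral $b/2$. Averaging over $(1/2,1)$ does not increase $d_p$, so $h_p$ is constant there. Consequently $h_1=b\chi_{(1/2,1]}$.

On the other hand, $h_p$ is continuous at $1/2$. Indeed, the argument in Lemma (i) which excludes a jump needs only the one-sided derivatives of $Z$ at that point, and boundedness and approximate continuity supply them. Hence $\|h_p-h_1\|_\infty\ge b/2$ for every $p\in(1,2]$.

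The last two examples show that no uniform rate survives if we allow a jump or a third function. Both use the fact that, for fixed $p\in(1,2]$, $h_p$ depends continuously in $L_1$ on uniform perturbations of the data. This follows from (1.1), with $h$ the best approximation to the perturbed family.

**EXAMPLE 8.** Let $f=\chi_{[0,1/2]}-\chi_{(1/2,1]}$ and $g_\kappa=\frac12+(1+\kappa)f$, where $0<|\kappa|<1/4$. For $p>1$, the best nondecreasing $L_p$-approximations to $f$ and $g_\kappa$ separately are $0$ and $1/2$, with errors $1$ and $1+\kappa$. Also $\|f-1/2\|_1=1$ and $\|g_\kappa\|_1=1+\kappa$.

It follows that, for $p$ close to $1$ (depending on $\kappa$), $h_p=1/2$ if $\kappa>0$ and $h_p=0$ if $\kappa<0$. The same is true of $h_1$. Letting $\kappa\to0$ from both sides with $p$ fixed, we find that
$$\sup_\kappa\|h_p-h_1\|_\infty\ge1/4\qquad\text{for every }p\in(1,2].$$

Now fix $\kappa>0$, and take $p$ close to $1$. The pair $(f,g_\kappa)$ lies below the pair $(f+2\kappa,\,g_{-\kappa}+2\kappa)$. Yet their best simultaneous approximations are $1/2$ and $2\kappa<1/2$, respectively. This disproves Lemma (i) in the proof of [7, Theorem 13].

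**EXAMPLE 9.** Let $\mathcal F$ consist of the three affine functions $1$, $\kappa-1$ and $x-3/2$, where $0<|\kappa|<1/4$.

If $\kappa>0$, the midpoint $x/2-1/4$ of the first and third functions is at $L_1$-distance $1$ from each of them, and at distance $1-\kappa$ from the second. It is nondecreasing, so it equals $h_p$ for $p$ close to $1$. If $\kappa<0$, the same reasoning applies to the midpoint $\kappa/2$ of the first two functions.

Since $\|x/2-1/4\|_1=1/8$, letting $\kappa\to0$ gives
$$\sup_\kappa\|h_p-h_1\|_\infty\ge1/16\qquad\text{for every }p\in(1,2].$$
Thus Theorem 3 holds for every compact family in $Q$, while a bound such as that of Theorem 4 already fails for three functions.
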